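\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ka}{K_{\mathrm{a}}}
\newcommand{\pcs}{p_{\mathrm{cs}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Randomized Codes for Worst-Case Stitching:\\
List Recovery up to Capacity in Time $\tO(nK+K^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outer decoder of coded compressed sensing receives $n$ lists of at most $K$ fragments and must stitch them into messages.
This article treats the worst case, in which the lists are arbitrary and every message that appears on a fraction $\alpha$ of them must be found.
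For all constants $0<R<\alpha\le 1$, all large $n$, and all $K\ge2$, we construct codes of rate at least $R$ with fragments of $\OO(\log K)$ bits for which at most $\OO(K)$ messages qualify, and we find these messages in time $\tO(nK+K^2)$.
Thus, when $K\le n$, list-recovery capacity is approached in time nearly linear in the length of the input.
A second code, which serves as a component of the first, has a small constant rate and decoding time $\tO(nK)$ for every $K$.
Both codes are drawn at random, are stored as tables of $nK^{\OO(1)}$ bits, and with probability at least $0.99$ work for all lists simultaneously.
The decoders are randomized.
The hidden constants depend only on $R$ and $\alpha$, and they are very large.
\end{abstract}

\begin{IEEEkeywords}
Coded compressed sensing, tree codes, list recovery, unsourced multiple access, high-dimensional expanders.
\end{IEEEkeywords}

\section{Introduction}

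Coded compressed sensing (CCS) was proposed by Amalladinne, Chamberland, and Narayanan~\cite{ACN} for the unsourced multiple-access channel of Polyanskiy~\cite{Pol}.
A device encodes its message into $n$ fragments and sends one fragment per slot.
A compressed sensing (CS) solver turns each slot into a list of at most $K$ fragments, and an outer decoder stitches the lists into messages.
The outer code of~\cite{ACN} is a tree code.
Its analysis assumes uniformly random messages, and a message is lost as soon as one of its fragments is missed.
That article also suggests CCS as a general design for sparse recovery in very high dimension, where the support need not be random.

This leads to a basic question.
If nothing is assumed about the lists, and fragments may be missing, can stitching have the best possible rate and still cost little more than reading the lists?

The obstacle is easy to describe.
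For random messages, a tree decoder can sort each list by its parity bits and look up the continuation of each path.
At high rate, however, there are few parity bits, and an adversary can choose $K$ messages on which they all coincide.
The lookup is then useless.
One can let the parity bits depend jointly on the path and on the new fragment, but then $K$ paths are tested against $K$ fragments in every slot.
We show that this quadratic cost has to be paid only a logarithmic number of times.

In the following summary, the agreement $\alpha$ and the rate $R<\alpha$ are constants, $n$ is large, and fragments have $\OO(\log K)$ bits.
Codes are drawn at random and held in memory, and decoders are randomized.
\begin{enumerate}
\item For every $R<\alpha$, there is a code of rate $R$ for which at most $\OO(K)$ messages appear on $\alpha n$ of the lists, and all of them are found in time $\tO(nK+K^2)$ (Theorem~\ref{thm:capacity}).
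The bound on the rate is optimal, and so is the running time, up to logarithmic factors, when $K\le n$.
\item At a small constant rate, the time is $\tO(nK)$ with no restriction on $K$ (Theorem~\ref{thm:tree}).
The code, which we call an \emph{interlocked tree code}, grows one tree code in every slot and lets neighboring slots protect each other's parity bits.
\item In the linear regime of~\cite{ACN}, where the payload is proportional to the number of devices, arbitrary messages are stitched in nearly linear time at any rate below $1-\pcs$ (Corollary~\ref{cor:ccs}).
Here fragments are missed independently across slots with probability at most $\pcs$, and the output may be longer than the number of devices by a constant factor.
\end{enumerate}

\subsection{Stitching and List Recovery}

Fengler, Jung, and Caire~\cite{FJC} study the rates available to the outer code for random messages.
Andreev, Rybin, and Frolov~\cite{ARF} identify stitching with list recovery and modify the tree code to tolerate a few misses.

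Folded Reed--Solomon codes attain list-recovery capacity~\cite{GR}, but linear codes near capacity have output size $K^{\Omega(R/(\alpha-R))}$~\cite{LS}.
Nonlinear explicit codes avoid this bound~\cite{BCC,Jer}.
In particular, Jeronimo~\cite{Jer} obtains output size $\OO(K)$ with fragments of $\OO(\log K)$ bits.
His decoder, like that of Srivastava and Tulsiani~\cite{ST}, is nearly linear in $n$ for fixed $K$, but its running time is not uniform in $K$.
Doron and Wootters~\cite[Goal~1]{DW} ask for constant-rate codes over polynomial alphabets with output size $\OO(K)$ and recovery time $\OO(nK)$, already for $\alpha=1$.
They treat the case of a randomized encoder and lists formed from unions of codewords, and \cite{Jer} records their goal as open.
Theorem~\ref{thm:tree} reaches it up to logarithmic factors, with errors, for a randomly drawn code.
Theorem~\ref{thm:capacity} does so at capacity when $K\le n$.
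Unlike the codes of~\cite{Jer}, ours are not explicit.

Several of our ingredients come from earlier work.
Gilbert, Li, Porat, and Strauss~\cite{GLPS} link fragments along an expander, and obtain time $K^{1+\beta}$ times a polynomial in the message length, for any fixed $\beta>0$.
Larsen, Nelson, Nguyen, and Thorup~\cite{LNNT} separate linked fragments by cluster-preserving clustering; Lemma~\ref{lem:cluster} is a nearly linear-time version of their primitive for a narrower class of clusters.
Cheraghchi and Nakos~\cite{CN} use union bounds over subtrees to analyze worst-case tree decoding in group testing.
Assembling local solutions over a high-dimensional expander is the basis of the list decoders in~\cite{DHKNT,DHIP}.
We distribute symbols over slots as in~\cite{ABNNR,AEL}.
To our knowledge, the new elements are the interlocked tree code with its decoder, and the use of short parity checks on a high-dimensional expander to look up fragments.

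\subsection{Organization and Notation}

Section~\ref{sec:model} states the problem, and Section~\ref{sec:scheme} describes the two codes and their decoders.
The main theorems are proved in Section~\ref{sec:analysis} and applied to CCS in Section~\ref{sec:asymptotic}.
Four supporting lemmas are proved in the appendices.

We write $[a:b]$ for the integers from $a$ to $b$.
Constants may depend on $\alpha$ and $R$, but not on $n$, $K$, or the fragment length $J$.
The symbol $\tO$ also hides a fixed power of $J+\log n$, which is polylogarithmic in $nK$ in the case of interest, $J=\OO(\log K)$.
In a graph, $e(S,S')$ counts the ordered pairs of adjacent vertices in $S\times S'$.

\section{System Model}
\label{sec:model}

An outer code maps each message in $\{0,1\}^B$ to $n$ fragments in $\{0,1\}^J$.
Its rate is $B/(nJ)$.
The decoder receives lists $\LL_1,\dots,\LL_n\subseteq\{0,1\}^J$, each of size at most $K$.
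A message is \emph{$\alpha$-consistent} if its $s$th fragment lies in $\LL_s$ for at least $\alpha n$ slots $s$.
The task is to output the set of $\alpha$-consistent messages.
Table~\ref{tab:notation} collects the parameters.

Some $2^{B-\lceil\alpha n\rceil J}$ messages share their first $\lceil\alpha n\rceil$ fragments.
Hence, for large $n$, a code with output size $\OO(K)$ cannot have rate bounded above $\alpha$ by a constant margin.
In this sense $\alpha$ is the capacity.

Our codes are specified by graphs and by random tables of $n2^{\OO(J)}$ bits, which are drawn once and made public.
The lists may be chosen with full knowledge of the tables.
Running times refer to a random-access machine that holds the code in memory.
The decoder has private coins.

\begin{table}[tbh]
\centering
\begin{tabular}{||c|l||}
\hline
Notation & Meaning\\
\hline
$B$ & Bits per message\\
$n$, $J$ & Number of slots, bits per fragment\\
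$K$ & Largest size of a list\\
$\Lambda$ & Total size of the lists, $\sum_s|\LL_s|\le nK$\\
$\alpha$, $R$ & Required agreement, target rate\\
$\eps$ & Absolute constant of Lemma~\ref{lem:cluster}\\
\hline
\end{tabular}
\caption{Parameters common to both codes.}
\label{tab:notation}
\end{table}

\section{Proposed Scheme}
\label{sec:scheme}

The high-rate code consists of data and a short header of parity information.
The header must itself be stitched quickly, and the interlocked tree code is used to carry it.

\subsection{Building Blocks}

An $r$-regular graph on $N$ vertices is a \emph{$\lambda$-expander} if every adjacency eigenvalue except the largest has magnitude at most $\lambda r$.
For each $\lambda>0$ and each large even constant $r$, such graphs can be built for all large $N$~\cite{Alon}.
They satisfy the mixing inequality
\begin{equation}\label{eq:mix}
\left|e(S,S')-\frac{r|S||S'|}{N}\right|\le\lambda r\sqrt{|S||S'|}.
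\end{equation}
We rely on known codes only for lists of constant size.
The next statement follows from \cite[Theorem~1.1]{Jer} by grouping consecutive symbols; see also~\cite{ST}.

\begin{fact}\label{fact:outer}
Fix $0<R_0<\alpha_0\le1$ and $K_0$.
For all large enough $n$ and $m$, there is a code with $n$ symbols of $m$ bits and rate at least $R_0$, such that $\OO(1)$ messages are $\alpha_0$-consistent with any lists of size $K_0$.
Encoding, and finding these messages, take time nearly linear in $nm$.
\end{fact}

We call such a code a \emph{precode}.
The next lemma packages known high-dimensional expanders~\cite{KO,DD,FI}.
The \emph{maximal correlation} of two random variables is the largest correlation coefficient between a real function of one and a real function of the other.

\begin{lemma}\label{lem:complex}
Fix $s\ge3$ and $\lambda>0$.
There is a sequence of finite sets $\mathcal V$, whose sizes tend to infinity with bounded consecutive ratios, each carrying a random tuple $(U_1,\dots,U_s)$ of distinct elements with the following properties.
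\begin{enumerate}[(a)]
\item The law is invariant under permutations of the entries.
The tuple and all its sub-tuples are uniform on their supports, and $U_1$ is uniform on $\mathcal V$.
\item Each element of $\mathcal V$ occurs in $\OO(1)$ tuples of the support.
\item Two disjoint sub-tuples have maximal correlation at most $\lambda$.
This remains true conditionally on the value of one further entry.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:complex}.
\end{IEEEproof}

Both decoders build a graph in which each wanted message appears as a cluster.

\begin{definition}
Let $H$ be a graph with degrees at most $r$, and let $N\ge8$.
A vertex set $Q$ with $N/4\le|Q|\le N$ is an \emph{$N$-cluster} if each of its vertices has at most $\eps r$ neighbors outside $Q$, and $e(S,Q\setminus S)\ge r|S|/10$ for all $S\subseteq Q$ with $|S|\le|Q|/2$.
\end{definition}

\begin{lemma}\label{lem:cluster}
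There is an absolute constant $0<\eps\le2^{-14}$ for which the following holds for every constant $r$.
Given $N$ and a graph $H$ with $M$ vertices, a randomized algorithm returns $\OO(M/N)$ sets of at most $20N$ vertices each, in time $M\log^{\OO(1)}(M/p)$.
With probability at least $1-p$, every $N$-cluster is contained in one of these sets.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cluster}.
\end{IEEEproof}

\subsection{Encoding Process}

\subsubsection{Interlocked Tree Encoding}

Let $G$ be an $(\alpha\eps/16)$-expander on $[1:n]$ of constant degree $r\ge1/\eps$.
For an integer $m\ge\log_2(2rK)$, put
\[
T=2\left\lceil 32rm/\eps^2\right\rceil .
\]
The message is first encoded by a precode with $m$-bit symbols and $(R_0,\alpha_0,K_0)=(1/16,1/8,160)$.
Vertex $v$ receives the $v$th symbol.
The vertices then exchange parity bits for $T$ steps.

A \emph{state of depth $t$} consists of a vertex, an $m$-bit symbol, and $t$ groups of $r$ incoming bits, with one bit per incident edge in each group.
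The truncation of a state $x$ to depth $t$ is written $x^t$.
The table $g$ holds an independent fair bit $g(e,x)$ for every state $x$ of depth less than $T$ and every edge $e$ at its vertex.
In step $t$, a vertex in state $x^{t-1}$ sends $g(e,x^{t-1})$ along each incident edge $e$, and appends the $r$ bits it receives to form $x^t$.
Every parity bit therefore depends on all the parity bits that its sender has received.

Fragment $s$ consists of the final states of the $r$ neighbors of $s$, without the names of the vertices.
It has $r(m+rT)=\OO(m)$ bits.
Given $J$, we take the largest $m$ that fits and pad with zeros.
If $J$ exceeds a large constant times $\log_2K$, then $m$ is admissible, and the rate is at least a constant $R_\alpha>0$ that depends only on $\alpha$.

\subsubsection{High-Rate Encoding}

Given $R<\alpha$, define the constants
\begin{gather*}
\gamma=\frac{\alpha-R}{9},\qquad
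\theta=\frac{\gamma R_\gamma}{4},\qquad
\zeta=\frac{\gamma\eps}{40},\qquad
d=\left\lceil\frac{10^4}{\gamma\theta^2\zeta\eps}\right\rceil,\\
a=3(d-1),\qquad
u=\left\lceil\frac{2a}{\gamma^2\zeta}\right\rceil,\qquad
\kappa=\lfloor(\alpha-4\gamma)u\rfloor .
\end{gather*}
Take a $\frac12$-expander of constant degree on the slots, and let $n_{\mathrm w}=\Theta(n)$ be its number of walks with $u$ vertices.
Apply Lemma~\ref{lem:complex} with $s=2a$ and $\lambda=d^{-2}$, and choose $\mathcal V$ of size $n'=\Theta(n)$ with $n'\ge n_{\mathrm w}/\gamma$.

Elements of $\mathcal V$ are called \emph{blocks}.
A \emph{check} is a possible value of the set $\{U_1,\dots,U_d\}$.
Every block $v$ lies in the same constant number $D\ge d$ of checks, and we number these checks by $\iota(v,c)\in[1:D]$.
A \emph{window} is a possible value of $(U_1,\dots,U_a)$.
Two windows are adjacent if their concatenation is a possible value of $(U_1,\dots,U_{2a})$.
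By Lemma~\ref{lem:complex}, this defines a $d^{-2}$-expander $\Gamma$ with $N=\Theta(n)$ vertices and constant degree $r'$.

We use three lengths,
\[
m'=\left\lfloor\frac{nJ}{(1+2\gamma)n'u}\right\rfloor,\qquad
l=\left\lfloor\frac{\theta d\,m'}{D}\right\rfloor,\qquad
l'=\left\lfloor\frac{\theta n'um'}{2^{au}N}\right\rfloor .
\]
Each is $\Theta(J)$.
Each therefore exceeds any prescribed constant multiple of $\log_2K$ once $J/\log_2K$ is large enough.
We draw independent, uniformly random functions $f_1,\dots,f_D:\{0,1\}^{m'}\to\{0,1\}^l$, and $h_I:(\{0,1\}^{m'})^I\to\{0,1\}^{l'}$ for every nonempty $I\subseteq[1:a]\times[1:u]$.
Encoding has three stages.

\emph{Data.}
Apply a precode with one symbol of $\kappa m'$ bits per block, with $R_0=1-\gamma$, $\alpha_0=1-\gamma/2$, and a constant $K_0\ge80N/(\gamma n')$.
Encode the symbol of block $v$ by a Reed--Solomon (RS) code of length $u$ and dimension $\kappa$ over $\mathbb F_{2^{m'}}$.
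This gives \emph{pieces} $x_{v,1},\dots,x_{v,u}$.
Blocks are assigned to walks as evenly as possible, and $x_{v,j}$ is placed in the $j$th slot of the walk of $v$.
A slot receives at most $(1+\gamma)n'u/n$ pieces.

\emph{Header.}
For each check $c$ and each $j\in[1:u]$, the header contains the parity word
\begin{equation}\label{eq:parity}
\sigma_{c,j}=\bigoplus_{v\in c}f_{\iota(v,c)}(x_{v,j}).
\end{equation}
For each window $(v_1,\dots,v_a)$ and each $I$, it also contains the \emph{fingerprint} $h_I\big((x_{v_p,j})_{(p,j)\in I}\big)$.
There are $n'D/d$ checks, so the header has at most $2\theta n'um'$ bits.

\emph{Header protection.}
Encode the padded header by the interlocked tree code for agreement $\gamma$, with fragments of $\lfloor\gamma n'um'/n\rfloor$ bits.
The header fits, by the choice of $\theta$.
The $s$th of these fragments is called a \emph{tag}, and it is attached to the pieces in slot $s$.

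Each slot then holds at most $J$ bits, and the rate is
\begin{equation}\label{eq:rate}
\frac{B}{nJ}\ge\frac{(1-\gamma)\kappa m'n'}{nJ}\ge\frac{(1-\gamma)(\alpha-5\gamma)}{1+3\gamma}\ge\alpha-9\gamma=R .
\end{equation}

\subsection{Decoding Process}

Each decoder collects candidates, encodes them again, and outputs those that are $\alpha$-consistent.
It can therefore err only by omission.

\subsubsection{Interlocked Tree Decoding}

Unpacking the fragments gives at most $rK$ \emph{listed} states at each vertex, and at most $r\Lambda$ in all.
A state of depth $t$ determines its \emph{transcript} on each incident edge.
This is the sequence of $t$ pairs of bits exchanged on that edge, each pair written in a fixed order of the two endpoints.

A \emph{predictor} maps an edge and a transcript to a guess for the next pair.
The decoder predicts a most frequent continuation among the listed states at the two ends of the edge.
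A step of a state is \emph{surprising} if the prediction is wrong on at least one edge.
A state of depth $i$ is \emph{calm} if, for every $s\in[1:i]$, at most $\eps s$ of its last $s$ steps are surprising.

Consider a set of states of equal depth.
A \emph{port} is one of these states together with an edge at its vertex.
Ports with the same vertex, edge, and transcript form a \emph{class}.
The \emph{opposite} class, which may be empty, has the same edge and transcript at the other endpoint.
A port is \emph{ambiguous} if its class or the opposite class has at least two members.
The set is \emph{supported} if each state has at most $\eps r$ ports whose opposite class is empty.
For a set $Y$ of states, let $Y_t=\{y^t:y\in Y\}$, and define the number of collisions at depth $t$ by
\[
C_t=r|Y_t|-\#\{\text{nonempty classes of }Y_t\}.
\]

For each $i\in[T/2+1:T]$, the decoder lets $Y$ be the set of calm depth-$i$ truncations of listed states.
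It then repeats the following \emph{round}.
\begin{enumerate}
\item Delete states that violate the support condition, one at a time, until $Y$ is supported.
Stop if $Y$ is empty.
\item Choose a depth $t<i$ with $C_t\le14\eps r|Y_t|$.
\item Let $X$ consist of the states of $Y_t$ with more than $r/30$ ambiguous ports.
While some state of $Y_t\setminus X$ has at least $2r/3$ ports whose opposite class contains a port of $X$, add it to $X$.
\item Form a graph $H$ on $Y_t\setminus X$ by joining states that have opposite, unambiguous ports.
Run Lemma~\ref{lem:cluster} with $N=n$.
For each returned set, list its $m$-bit symbols by vertex, discard lists longer than $160$, and decode the precode to obtain candidates.
\item Keep in $Y$ only the states $y$ with $y^t\in X$.
\end{enumerate}

\subsubsection{High-Rate Decoding}

We first describe how a piece is looked up in a list.
Remove the elements of the list one at a time.
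Always choose an element $y$ with the largest number of indices $\iota$ at which no other remaining element has the value $f_\iota(y)$.
The \emph{owner} of a pair $(\iota,z)$ is the last removed element $y$ with $f_\iota(y)=z$, if there is one.
With counters, all owners are computed in time nearly linear in the length of the list.

Suppose that we have a header, a list $L_{v,j}$ for every piece, and proposed values $y$ for all the pieces of a window $A$.
Let $A'$ be adjacent to $A$.
Each block $v$ of $A'$, together with the three consecutive thirds of $A$, forms three checks $c_1,c_2,c_3$.
For each $j$, substituting $y$ in \eqref{eq:parity} predicts the three values $f_{\iota(v,c_b)}(x_{v,j})$, $b=1,2,3$.
Look up their owners in $L_{v,j}$ and take the majority, or zero if there is no majority.
The resulting $a\times u$ array is the \emph{guess} of $(A,y)$ for $A'$.

The decoder has three stages.
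The last two are run for each header $\sigma$ found in the first.

\emph{Headers.}
Find all headers that are $\gamma$-consistent with the tags on the lists.
For a header $\sigma$, let $\LL_s^\sigma$ consist of the fragments of $\LL_s$ that carry the $s$th tag of $\sigma$.
Let $K_\sigma$ be the $\lceil\gamma n\rceil$th largest of the sizes $|\LL_s^\sigma|$, and empty every $\LL_s^\sigma$ that is longer than $K_\sigma$.
Unpacking gives piece lists $L_{v,j}$ of size at most $K_\sigma$.

\emph{Search.}
A \emph{node} is a pair $(A,y)$ in which $y$ assigns an RS codeword to each block of the window $A$.
It is \emph{valid} if each of these codewords has at least $\kappa$ pieces in the lists $L_{v,j}$, and all fingerprints of $y$ agree with $\sigma$.
Choose $\Theta(\log(nK))$ windows at random as \emph{seeds}, and enumerate their valid nodes.
From each discovered node, compute the guess for each adjacent window, and discover every valid node there that agrees with the guess in at least $\kappa$ pieces of each block.
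Continue until no new node appears.

\emph{Separation.}
Let $L'_{v,j}$ be the set of values that discovered nodes give to piece $(v,j)$, and recompute the guesses from these lists.
Join two discovered nodes on adjacent windows if each differs from the guess of the other in at most $\gamma u$ pieces of each block.
The RS code has distance greater than $2\gamma u$.
Hence a node has at most one neighbor per edge of $\Gamma$, and unique decoding finds it.
Run Lemma~\ref{lem:cluster} on this graph.
For each returned set and each block $v$, list the symbols given to $v$ by nodes whose window begins with $v$.
Discard lists longer than $K_0$, and decode the precode to obtain candidates.

\section{Performance Analysis}
\label{sec:analysis}

\begin{theorem}\label{thm:tree}
For every $\alpha\in(0,1]$ there is a constant $C$ such that the following holds for all $n\ge C$, $K\ge2$, and $J\ge C\log_2K$.
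The interlocked tree code has rate at least $R_\alpha>0$ and encoding time $\tO(n)$.
With probability at least $1-2^{-n}$ over its table, for all lists of size at most $K$:
\begin{enumerate}[(i)]
\item at most $C\Lambda/n\le CK$ messages are $\alpha$-consistent;
\item the decoder runs in time $\tO(nK)$ and, with probability at least $1-1/(nK)$ over its coins, returns exactly these messages.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:capacity}
For all $0<R<\alpha\le1$ there is a constant $C$ such that the following holds for all $n\ge C$, $K\ge2$, and $J\ge C\log_2K$.
The high-rate code has rate at least $R$ and encoding time $\tO(n)$.
With probability at least $0.99$ over its tables, for all lists of size at most $K$:
\begin{enumerate}[(i)]
\item at most $CK$ messages are $\alpha$-consistent;
\item the decoder runs in time $\tO(nK+K^2)$ and, with probability at least $1-1/(nK)$ over its coins, returns exactly these messages.
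\end{enumerate}
\end{theorem}

The rates and encoding times follow from Section~\ref{sec:scheme}.
For the other claims, both proofs use a standard pruning argument, in the spirit of Upfal~\cite{Upfal}.

\begin{lemma}\label{lem:core}
In an $r$-regular $(\eps/4)$-expander on $N$ vertices, let $Z$ be a set of at most $\eps N/8$ vertices.
There is a set $W$, disjoint from $Z$, with $|W|\ge N-2|Z|$, whose vertices each have at most $\eps r/2$ neighbors outside $W$.
\end{lemma}
\begin{IEEEproof}
Enlarge $Z$ by repeatedly adding a vertex with more than $\eps r/2$ neighbors in the current set.
If $|Z|\ge1$ vertices were added, the set $Z'$ reached at that time would have $e(Z',Z')>\eps r|Z'|/2$.
But $|Z'|\le\eps N/4$, so \eqref{eq:mix} gives $e(Z',Z')\le\eps r|Z'|/2$.
Let $W$ be the complement of the final set.
\end{IEEEproof}

\subsection{Interlocked Tree Code Analysis}

The only property required of the table $g$ is that, in a supported set of calm states, transcripts rarely collide.

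\begin{lemma}\label{lem:collision}
With probability at least $1-2^{-n}$ over $g$, the following holds.
For every $i\in[T/2+1:T]$, every predictor, and every nonempty supported set $Y$ of calm states of depth $i$,
\[
\sum_{t<i}C_t\le14\eps r\sum_{t<i}|Y_t| .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:collision}.
\end{IEEEproof}

We assume this event from now on, so Step~2 of a round is always possible.
Fix a message, and let $x_v$ be its final state at vertex $v$.
A \emph{core} of the message in $Y$ is a nonempty vertex set $W$ such that, for every $v\in W$, we have $x_v^i\in Y$ and at most $\eps r$ neighbors of $v$ lie outside $W$.

\begin{lemma}\label{lem:calm}
An $\alpha$-consistent message has a core in the initial set $Y$ for at least half of the values of $i$.
\end{lemma}
\begin{IEEEproof}
The state $x_v$ is listed if $v$ is adjacent to one of the at least $\alpha n$ agreeing slots.
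By \eqref{eq:mix}, this fails for at most $(\alpha\eps/16)^2n/\alpha\le\eps n/16$ vertices.

Consider a listed state and one of its edges.
Each wrong prediction at least halves the number of listed states that share its transcript so far, and this number starts at no more than $2rK\le2^m$.
So the state has at most $rm$ surprising steps.
If its truncation to depth $i$ is not calm, then some interval of steps ending at $i$ has a density of surprises above $\eps$.
Choosing such intervals greedily from the right gives disjoint intervals that cover all these depths $i$.
There are thus at most $rm/\eps\le(\eps/32)(T/2)$ of them.

By Markov's inequality, for at least half of the values of $i$, at most $\eps n/16$ of the listed states $x_v$ have a truncation $x_v^i$ that is not calm.
Apply Lemma~\ref{lem:core} to the union of the two exceptional sets.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
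In every round, $|X|\le|Y_t|/2$.
If a message has a core at the start of a round, then either it keeps this core, or some of its states $x_v^t$ form an $n$-cluster of $H$.
\end{lemma}
\begin{IEEEproof}
At most $C_t$ classes have two or more members, and they contain at most $2C_t$ ports.
Hence at most $3C_t$ ports are ambiguous, and the initial set $X_0$ of Step~3 satisfies
\[
|X_0|\le90C_t/r\le1260\eps|Y_t|\le|Y_t|/10 .
\]
Call a class \emph{open} if it contains no port of $X$ while the opposite class contains one.
At first there are at most $r|X_0|$ open classes.
When a state is added, at least $2r/3-r/30$ of its ports are alone in open classes, and these classes cease to be open.
At most $r/3$ classes become open.
The number of open classes thus falls by more than $r/4$, so $|X|\le5|X_0|\le|Y_t|/2$.

Now let $W$ be a core.
The states of one message have equal transcripts on each common edge, so Step~1 deletes no state $x_v^i$ with $v\in W$.
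Put $W'=\{v\in W:x_v^t\notin X\}$.
If $W'$ is empty, then the core also survives Step~5.
Otherwise we show that $Q=\{x_v^t:v\in W'\}$ is an $n$-cluster.
Write $\lambda=\alpha\eps/16$.

By the stopping rule of Step~3, a vertex of $W'$ has fewer than $2r/3$ neighbors in $W\setminus W'$.
It therefore has at least $(1/3-\eps)r$ neighbors in $W'$, and \eqref{eq:mix} gives $|W'|\ge(1/3-\eps-\lambda)n\ge n/4$.

Consider an edge of $G$ from $v\in W'$ to $v'\in W$.
The class opposite to the port of $x_v^t$ contains the port of $x_{v'}^t$.
So an edge of $H$ through this port can only lead to $x_{v'}^t$, which then lies in $Q$.
Hence each state of $Q$ has at most $\eps r$ neighbors outside $Q$.

Finally, let $S\subseteq W'$ with $|S|\le|W'|/2$.
If $|S|\le n/6$, then the degree bound and \eqref{eq:mix} show that, in $G$,
\[
e(S,W'\setminus S)=e(S,W')-e(S,S)\ge(1/6-\eps-\lambda)r|S| .
\]
If $|S|>n/6$, then $n/6<|W'\setminus S|\le6|S|$, and \eqref{eq:mix} gives $e(S,W'\setminus S)\ge(1/6-3\lambda)r|S|$.
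At most $r|S|/30$ of these edges have an ambiguous port in $S$, and the others yield edges of $H$.
At least $r|S|/10$ remain.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tree}]
A round at least halves $|Y_t|$ for one depth $t$, and it increases none of these sizes.
So $Y$ becomes empty after $\OO(T\log(nK))$ rounds.
The sequence of sets $Y$ does not depend on the decoder's coins.

By Lemma~\ref{lem:round}, a message that starts with a core yields a cluster in some round.
Suppose that a returned set contains this cluster.
At most $n/8$ of its lists are longer than $160$, so the message agrees with at least $n/8$ of the remaining lists and becomes a candidate.

A round produces $\OO(|Y_t\setminus X|/n)$ candidates, and it finds all clusters with positive probability.
Hence the number of messages that yield a cluster in the round is $\OO(|Y_t\setminus X|/n)$.
The round deletes at least $|Y_t\setminus X|$ states of $Y$, and initially $|Y|\le r\Lambda$.
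For each $i$, therefore, $\OO(\Lambda/n)$ messages start with a core.
Averaging over $i$ with Lemma~\ref{lem:calm} proves~(i).

Steps~1--3 and~5 take time $\tO(nK)$ with sorting and counters.
Step~4 makes one clustering call and $\OO(K)$ calls to the precode decoder.
There are $\tO(1)$ rounds in all, and $\tO(K)$ candidates to encode again.
Taking $p$ in Lemma~\ref{lem:cluster} to be $1/(nK)$ divided by the number of rounds proves~(ii).
\end{IEEEproof}

\subsection{High-Rate Code Analysis}

A parity word is stored once, but it can serve to look up any of its $d$ members.
A piece thus takes part in far more parity bits than it pays for, and it can be hidden from only a fraction $\OO(1/d)$ of its checks.
The majority of three nearly independent lookups then fails with probability $\OO(1/d^2)$.
This is small enough for a union bound over the $\OO(d)$ blocks of a window.
The next two lemmas make this precise.
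Put $K^*=(2K)^u$ and $\delta=16/(\theta d)$.

\begin{lemma}\label{lem:tables}
With probability at least $1-2^{2-m'}$ over $f_1,\dots,f_D$ and the functions $h_I$, the following hold.
\begin{enumerate}[(a)]
\item In every list of at most $K^*$ pieces, each element $y$ owns $(\iota,f_\iota(y))$ for all but at most $\delta D$ indices $\iota$.
\item For every $k\in[1:K]$ and every $I$, the function $h_I$ takes each value $\OO(k)$ times on any product of lists of size at most $k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tables}.
\end{IEEEproof}

We assume this event, and the event of Theorem~\ref{thm:tree} for the header code.
For large $C$, they hold together with probability at least $0.99$.

Fix a message, its header, and any piece lists of size at most $K^*$.
The message defines a \emph{true node} on every window.
An edge of $\Gamma$ is \emph{faithful} if the following holds in both directions: in each block, the guess of the true node is wrong for at most $\gamma u$ of the true pieces that lie in their lists.
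A window is \emph{unreliable} if more than $\eps r'/2$ of its edges are not faithful.

\begin{lemma}\label{lem:faithful}
At most $\zeta N$ windows are unreliable.
\end{lemma}
\begin{IEEEproof}
A uniformly random directed edge $(A,A')$ has the law of $(U_1,\dots,U_{2a})$.
Fix a position in $A'$, and condition on the block $v$ at that position.
Each of $c_1,c_2,c_3$ is then uniform on the $D$ checks at $v$, and any two of them have maximal correlation at most $d^{-2}$.

The predictions made by a true node are correct.
So, if $x_{v,j}$ lies in its list, it is guessed wrongly only if two of the three checks belong to the fixed set of checks at which it is not the owner.
This set has density at most $\delta$, so the probability is at most $3(\delta^2+d^{-2})$.
Apply Markov's inequality over $j$, and a union bound over the $a$ positions and the two directions.
The fraction of edges that are not faithful is at most
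\[
\frac{6a(\delta^2+d^{-2})}{\gamma}\le\frac{4626}{\gamma\theta^2d}\le\frac{\zeta\eps}{2}.
\]
A second application of Markov's inequality completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:capacity}]
We follow the three stages of the decoder.

\emph{Headers.}
Let $\Lambda_k$ count the pairs consisting of a slot and a tag that at least $k$ fragments of that slot carry.
Then $\sum_{k\ge1}\Lambda_k=\Lambda$.
A header with $K_\sigma\ge k$ is $\gamma$-consistent with the lists formed by these $\Lambda_k$ tags.
By Theorem~\ref{thm:tree}(i), there are $\OO(\Lambda_k/n)$ such headers.
Summing over $k$ gives
\begin{equation}\label{eq:sum}
\sum_\sigma K_\sigma=\OO(K).
\end{equation}
Fix a header $\sigma$, and write $k=K_\sigma\ge1$.

\emph{Cost of the search.}
Fix a window.
For each $I$, let $P_I$ be the set of tuples indexed by $I$, with entries from the piece lists, all of whose nonempty sub-tuples have the fingerprints prescribed by $\sigma$.
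Lemma~\ref{lem:tables}(b) gives $|P_I|=\OO(k)$.
Every valid node is obtained by RS interpolation from a member of some $P_I$ in which $I$ has $\kappa$ indices in each block.
So each window has $\OO(k)$ valid nodes.

For a seed, $P_I$ is computed by removing one index from $I$ and testing the $\OO(k^2)$ extensions of the members of the smaller set.
This is the only quadratic step of the decoder.
After the seeds, each of the $\OO(kN)$ discovered nodes requires $r'$ guesses, and each guess requires at most $2^{au}$ interpolations and validity tests.
The search therefore takes time $\tO(nk+k^2)$.

\emph{Outcome of the search.}
Take an $\alpha$-consistent message with header $\sigma$.
Fewer than $\gamma n$ lists were emptied, so it agrees with at least $(\alpha-\gamma)n$ of the lists $\LL_s^\sigma$.
Call a block \emph{deficient} if fewer than $(\alpha-2\gamma)u$ of its true pieces lie in their lists.
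For a random walk with $u$ vertices on a $\frac12$-expander, the fraction of time spent in a fixed set has variance at most $1/u$.
By Chebyshev's inequality, a fraction at most $2/(\gamma^2u)$ of the blocks is deficient.
So at most $\zeta N$ windows contain a deficient block, and the true nodes on all other windows are valid.

Apply Lemma~\ref{lem:core} to the at most $2\zeta N$ windows that contain a deficient block or are unreliable for the lists $L_{v,j}$.
This gives a set $W_1$ of at least $(1-4\zeta)N$ windows.
At most $\eps r'$ edges at a window of $W_1$ leave $W_1$ or fail to be faithful.
By \eqref{eq:mix}, every $S\subseteq W_1$ with $|S|\le|W_1|/2$ sends at least
\begin{equation}\label{eq:expand}
(1/2-d^{-2}-\eps)\,r'|S|\ge r'|S|/10
\end{equation}
faithful edges to $W_1\setminus S$.
In particular, the faithful edges connect $W_1$.
Along such an edge, the guess of one true node agrees with the other true node in at least $(\alpha-3\gamma)u\ge\kappa$ pieces of each block.
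Hence, if some seed lies in $W_1$, all true nodes on $W_1$ are discovered.

\emph{Separation.}
Suppose that this happens.
Each block lies in $\OO(1)$ windows, so $|L'_{v,j}|=\OO(k)$.
Also $|L'_{v,j}|\le K^*$, because at most $(2K)^u$ RS codewords have $\kappa$ pieces in the original lists of a block.
Lemma~\ref{lem:faithful} therefore applies to the new lists.

Apply Lemma~\ref{lem:core} to the at most $5\zeta N\le\eps N/8$ windows that lie outside $W_1$ or are unreliable for the new lists.
This gives $W_2\subseteq W_1$ with $|W_2|\ge(1-10\zeta)N$.
Every true piece of a window in $W_1$ lies in its new list.
So each edge inside $W_2$ that is faithful for the new lists joins the two true nodes, and they have no other neighbor along that edge.
The bound \eqref{eq:expand} holds for $W_2$ as it did for $W_1$.
Hence the true nodes on $W_2$ form an $N$-cluster.

Consider a returned set that contains this cluster.
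Each block begins exactly $N/n'$ windows, so the true symbol is listed for all but $10\zeta n'\le\gamma n'/4$ blocks.
At most $20N/K_0\le\gamma n'/4$ lists are discarded.
The precode decoder therefore returns the message.

\emph{Counting.}
There are $\OO(kN)$ discovered nodes, so separation returns $\OO(k)$ sets and $\OO(k)$ candidates, in time $\tO(nk)$.
If every window were used as a seed, then with positive probability these candidates would include all $\alpha$-consistent messages with header $\sigma$.
There are thus $\OO(k)$ such messages.
The header of every $\alpha$-consistent message is $\gamma$-consistent with the tags, so \eqref{eq:sum} proves~(i).

By \eqref{eq:sum} and Theorem~\ref{thm:tree}, the total time is
\[
\tO(nK)+\sum_\sigma\tO(nK_\sigma+K_\sigma^2)=\tO(nK+K^2).
\]
A seed misses a given set $W_1$ with probability at most $4\zeta$, and there are $\OO(K)$ messages to consider.
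So $\Theta(\log(nK))$ seeds hit all these sets except with probability $1/(3nK)$.
The same bound holds for the header stage if it is run twice, and for all clustering calls together if $p$ is a small inverse polynomial in $nK$.
This proves~(ii).
\end{IEEEproof}

\section{Asymptotic Analysis}
\label{sec:asymptotic}

We return to CCS with $\Ka$ active devices, whose messages may now be arbitrary.

\begin{corollary}\label{cor:ccs}
Let $0<R<\alpha<1-\pcs$, and use as outer code a code that has the properties in Theorem~\ref{thm:capacity}.
Suppose that each CS solver returns at most $K$ fragments, and that it misses the fragment of a given device with probability at most $\pcs$, independently across slots.
However the false entries are chosen, the decoder returns $\OO(K)$ messages, and these include all transmitted messages except with probability at most
\[
\Ka\exp\!\big(-2n(1-\pcs-\alpha)^2\big)+\frac1{nK}.
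\]
\end{corollary}
\begin{IEEEproof}
By Hoeffding's inequality, a transmitted message fails to be $\alpha$-consistent with probability at most $\exp(-2n(1-\pcs-\alpha)^2)$.
Take a union bound over the devices and apply Theorem~\ref{thm:capacity}.
\end{IEEEproof}

Table~\ref{tab:regimes} specializes the theorems to the two regimes of~\cite{ACN}, with $K=\Theta(\Ka)$ and $J=\Theta(\log\Ka)$.
In the logarithmic regime, $B/\log_2\Ka$ must exceed a large constant.
In the linear regime, the bound of Corollary~\ref{cor:ccs} vanishes for constant $\pcs$, whereas the original tree code needs $n\pcs\to0$.
Moreover, the term $K^2$ is absorbed, so worst-case stitching takes nearly linear time at every rate below capacity.
We do not meet the hard limit of $\Ka$ output messages imposed in~\cite{Pol}.
When $K>\Ka$ and false entries are arbitrary, they can spell out further codewords.

\begin{table}[tbh]
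\centering
\begin{tabular}{||l|c|c||}
\hline
& $B=\Theta(\log\Ka)$ & $B=\Theta(\Ka)$\\
\hline
Number of slots & $\Theta(1)$ & $\Theta(\Ka/\log\Ka)$\\
Bits in full lists & $\Theta(\Ka\log\Ka)$ & $\Theta(\Ka^2)$\\
Time at rate $R_\alpha$ & $\tO(\Ka)$ & $\tO(\Ka^2)$\\
Time at any rate $R<\alpha$ & $\tO(\Ka^2)$ & $\tO(\Ka^2)$\\
\hline
\end{tabular}
\caption{Worst-case cost of stitching all messages.}
\label{tab:regimes}
\end{table}

\section{Conclusion}

When there are at least as many slots as entries per list, stitching can approach capacity, tolerate missing fragments, and handle arbitrary lists, all in nearly linear time.
With longer lists, the same running time is available at a small constant rate.
These results are asymptotic, and the constants are far too large for practical use.
We do not know whether the term $K^2$ can be removed at high rate when $K$ is much larger than $n$.
It also remains to make the tables explicit and the decoders deterministic, and to remove the logarithmic factors.

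\appendices

\section{Building Blocks}

\subsection{Proof of Lemma~\ref{lem:complex}}
\label{app:complex}

We use the following known statement.
For every $k\ge3$ and $\lambda'>0$, there is a sequence of sets $\mathcal F\subseteq V_1\times\dots\times V_k$, whose sizes tend to infinity with bounded consecutive ratios, such that:
\begin{itemize}
\item each element of each $V_i$ lies in at least one and in $\OO(1)$ tuples of $\mathcal F$;
\item a group that acts on each $V_i$ acts transitively on $\mathcal F$;
\item if $Z$ is uniform on $\mathcal F$ and $I,I',I''\subseteq[1:k]$ are disjoint, then $Z_I$ and $Z_{I'}$ have maximal correlation at most $\lambda'$ given any value of $Z_{I''}$.
\end{itemize}
Here $\mathcal F$ is the set of top faces of a coset complex of Kaufman and Oppenheim~\cite{KO}.
These complexes are partite one-sided local spectral expanders, with a parameter that can be made arbitrarily small.
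The third property is the bound on colored walks of Dikstein and Dinur~\cite{DD}, applied in the link of $Z_{I''}$.

We symmetrize as in~\cite{FI}.
Let $\lambda'=\lambda/2$, and let $k$ be large in terms of $s$ and $\lambda$.
Take an independent copy $Z^\pi$ of $Z$ for each permutation $\pi$ of $[1:k]$, and put $\widehat Z_i=(i,(Z^\pi_{\pi(i)})_\pi)$.
Choose distinct colors $i_1,\dots,i_s\in[1:k]$ uniformly at random, and let $U_p=\widehat Z_{i_p}$.
Let $\mathcal V$ be the support of $U_1$; its size is $\Theta(|\mathcal F|^{k!})$.
By transitivity, every $Z_I$ is uniform on its support.
So $\widehat Z_I$ is uniform on a set whose size depends only on $|I|$.
This gives~(a), and (b) follows from the first property above.

For (c), take functions of unit variance of two disjoint sub-tuples, and split their covariance by conditioning on the colors.
The maximal correlation of a product of independent pairs is the largest maximal correlation of a factor~\cite{Wit}.
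Hence the expected conditional covariance is at most $\lambda/2$.
Each conditional mean depends only on the colors of its own sub-tuple.
The two color sequences are distributed as independent sequences conditioned on being disjoint, an event of probability $q=1-\OO(s^2/k)$.
Their squared maximal correlation is at most the $\chi^2$-divergence of their joint law from the product law, which is $1/q-1$.
For large $k$, this contributes at most $\lambda/2$.
The same argument applies after conditioning on a further entry, with $k-1$ colors left.

\subsection{Proof of Lemma~\ref{lem:cluster}}
\label{app:cluster}

Let $\vol(S)$ be the sum of the degrees in $S$, and let $\bar S$ be the complement of $S$.
We use the theorem of Orecchia and Vishnoi \cite[Theorem~1.2]{OV} with a small constant target conductance.
It provides absolute constants $0<\beta\le1/60$ and $\phi>0$, and a nearly linear-time algorithm with the following behavior on a graph with vertex set $V$.
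The algorithm returns a set $S$, possibly empty, with
\begin{equation}\label{eq:cut}
\vol(S)\le\tfrac78\vol(V),\qquad e(S,\bar S)\le2^{-13}\min\{\vol(S),\vol(\bar S)\}.
\end{equation}
With probability at least $2/3$, this set is balanced or covering.
It is \emph{balanced} if $\vol(S)\ge\beta\vol(V)$.
It is \emph{covering} if $\vol(S\cap Q)\ge\vol(Q)/2$ for every $Q$ with $\vol(Q)\le\vol(V)/2$ and $e(Q,\bar Q)\le\phi\vol(Q)$.
We set $\eps=\min\{2^{-14},\phi/10\}$.

Our algorithm recurses on induced subgraphs; a cluster remains a cluster in any induced subgraph that contains it.
On a vertex set $V$, first delete vertices of degree below $r/10$ until none is left.
No vertex of a cluster is deleted.
If now $|V|\le20N$, stop, and return $V$ provided that $|V|\ge N/4$.
Otherwise every cluster $Q\subseteq V$ has $\vol(Q)\le rN\le\vol(V)/2$ and $e(Q,\bar Q)\le10\eps\vol(Q)\le\phi\vol(Q)$.

\subsubsection{Repairing a Cut}

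A set $S$ that satisfies \eqref{eq:cut} may split clusters.
We repair it by a truncated flow computation, a technique used for cut improvement in~\cite{OZ}.
Give each edge capacity one in each direction.
Join a source to each vertex of $S$ with capacity $r/64$, and join each vertex of $\bar S$ to a sink with capacity $r/4096$.
Put $L=\lceil\log_2M\rceil$ and $\Delta=2\lceil\log_{33/32}M\rceil$.
Run $L\Delta+2$ phases of Dinic's blocking-flow algorithm.
After scaling, the capacities are bounded integers, so each phase takes linear time.
Let $\dist$ be the distance from the source in the final residual network.
The sink has $\dist>L\Delta+2$.

Let $Q$ be a cluster, and let $Q'\subseteq Q$ with $|Q'|\le|Q|/2$.
By conservation, the net flow between $Q'$ and $Q\setminus Q'$ has magnitude at most $(1/64+\eps)r|Q'|\le r|Q'|/32$.
The residual capacity between these sets is therefore at least $r|Q'|/16$ in each direction.
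The edges at one vertex account for at most $2r$ of it.
So $Q'$ has at least $|Q'|/32$ residual out-neighbors in $Q\setminus Q'$, and as many in-neighbors.
Growing a ball forward from one vertex and backward from another shows that any two vertices of $Q$ are within residual distance $\Delta$.

Choose $j\in\{1,1+\Delta,\dots,1+(L-1)\Delta\}$ such that at most $|V|/L$ vertices have $j<\dist\le j+\Delta$.
Put
\[
V_1=\{v\in V:\dist(v)\le j+\Delta\},\qquad V_2=\{v\in V:\dist(v)>j\}.
\]
Every cluster lies inside $V_1$ or inside $V_2$, and $|V_1|+|V_2|\le(1+1/L)|V|$.

By \eqref{eq:cut}, the flow has value at most $2^{-13}r\min\{|S|,|\bar S|\}$.
So at most $\frac12\min\{|S|,|\bar S|\}$ source arcs are saturated, and the same holds for sink arcs.
A vertex with an unsaturated source arc is not in $V_2$, and a vertex with an unsaturated sink arc is not in $V_1$.
Hence
\begin{equation}\label{eq:sizes}
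|V\setminus V_2|\ge|S|/2,\qquad |V\setminus V_1|\ge|\bar S|/2,\qquad |V_1|\le3|S|/2 .
\end{equation}

\subsubsection{Recursion}

Run the algorithm of~\cite{OV} independently $\Theta(\log(M/p))$ times.
If some run returns a balanced set $S$, repair it and recurse on $V_1$ and $V_2$.
Both $S$ and $\bar S$ have at least $\beta|V|/10$ vertices.
By \eqref{eq:sizes}, each part then has at most $(1-\beta/20)|V|$ vertices.

Otherwise, repair every returned set, and recurse on the vertices that belong to $V_1$ in more than half of the runs.
Every run has $|S|\le10\beta|V|$, and so $|V_1|\le|V|/4$.
At most $|V|/2$ vertices are therefore kept.
If $S$ is covering and $Q$ is a cluster, then $|S\cap Q|\ge|Q|/20$.
The source arcs into $Q$ have total capacity at least $r|Q|/1280$, while at most $(1/4096+\eps)r|Q|$ units of flow can leave $Q$.
So one of these arcs is unsaturated, which gives $Q\subseteq V_1$.
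By the Chernoff bound, the event that no run is balanced and at most half are covering has probability below any desired power of $p/M$.
Outside this event, all clusters are kept.

The recursion has depth $\OO(\log M)$, and the total size grows by a factor of at most $1+1/L$ per level.
Each level, and also the collection of returned sets, therefore has total size $\OO(M)$.
This bounds the time and the number of returned sets.
A union bound over the $\OO(M\log M)$ calls bounds the failure probability.

\section{Properties of the Random Tables}

\subsection{Proof of Lemma~\ref{lem:collision}}
\label{app:collision}

We show that $Y$ has a short description given $g$, whereas almost every collision forces a coincidence in $g$.
View $Y_0,\dots,Y_i$ as the levels of a forest, and put $F=\sum_{t<i}|Y_t|$.
Since $Y$ is supported, so is every $Y_t$.
Also, each vertex of $G$ that holds a state has at least $(1-\eps)r$ neighbors that hold a state.
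By \eqref{eq:mix}, $|Y_0|\ge n/2$, and hence
\begin{equation}\label{eq:F}
F\ge T|Y_0|/2\ge nT/4 .
\end{equation}

\subsubsection{Few States Are Irregular}

Call a state of positive depth surprising if its last step is surprising.
A state has at most one child that is not surprising, because the predictor fixes the incoming bits of such a child.
The last step of a calm state is not surprising, so $|Y_i|=|Y_{i-1}|$.
The forest thus has at most $2F$ states of positive depth.

Insert the paths of the members of $Y$ into the forest one at a time.
The new states of positive depth on each path form a final segment.
By calmness, a fraction at most $\eps$ of this segment is surprising.
So the forest has at most $2\eps F$ surprising states.

Call a state of depth less than $i$ \emph{irregular} if it has a surprising child, and \emph{regular} otherwise.
There are at most $2\eps F$ irregular states, and they have at most $4\eps F$ children.
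A regular state has exactly one child, whose next pair on every edge is the predicted pair.
Two consequences follow.
First, the regular states of one class send the same bit on its edge, and they receive the same bit.
Second, if the opposite class contains a regular state, then the received bit is the bit sent by that state.

\subsubsection{Description}

Describe the forest level by level, in lexicographic order, by the following data.
\begin{enumerate}[(a)]
\item The set $Y_0$.
With separators, this takes $n+(m+1)|Y_0|\le F$ bits, by \eqref{eq:F}.
\item One bit for each state of depth less than $i$, which says whether it is regular.
This takes $F$ bits.
\item The children of the irregular states, with $r$ incoming bits and one separator each.
This takes at most $4\eps(r+1)F\le5\eps rF$ bits.
\item The received bit for each class that contains a regular state, but whose opposite class contains none.
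The opposite class is then empty, which happens for at most $\eps rF$ classes, or it contains an irregular state, which happens for at most $2\eps rF$ classes.
\end{enumerate}
Since $\eps r\ge1$, the total length is at most $10\eps rF$.
The predictor is not part of the description.

Given $i$ and any binary string, run the following reconstruction.
At level $t$, the set $Y_t$, its classes, and its regular states are known from the string and from the values of $g$ at smaller depths.
Query $g$ at all ports of $Y_t$.
Abort if two regular states of one class send different bits, or if the string is malformed.
Otherwise, form $Y_{t+1}$ from the queried bits and from items (c) and (d).
On the description of $Y$, this procedure rebuilds the forest and does not abort.

\subsubsection{Union Bound}

Fix $i$ and the string.
Let $E_t$ be the number of ports of regular states at level $t$, minus the number of classes that contain such a port.
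This number is determined before the queries at level $t$, and these queries return fresh independent bits.
So the equality tests at level $t$ are passed with conditional probability $2^{-E_t}$.
It follows that $2^{\sum_tE_t}$ times the indicator of not aborting has expectation at most one.
Hence the procedure ends without aborting and with $\sum_tE_t\ge E$ with probability at most $2^{-E}$.

If $Y$ violates the lemma, then its description has
\[
\sum_{t<i}E_t\ge\sum_{t<i}C_t-2\eps rF>12\eps rF .
\]
There are fewer than $2^{10\eps rF+1}$ strings of the allowed length.
Summing over these strings, over $i$, and over $F\ge nT/4$ bounds the probability of a violation by
\[
T\sum_{F\ge nT/4}2^{-2\eps rF}\le2T\,2^{-nT/2}\le2^{-n}.
\]

\subsection{Proof of Lemma~\ref{lem:tables}}
\label{app:tables}

For large $C$, we have $m'\ge D$, $l\ge2\log_2K^*$, and $l'\ge2au\log_2K$.
Also $b=\lceil6m'/l\rceil$ is at most $8D/(\theta d)=\delta D/2$.

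For (a), fix a set $L$ of $k\le K^*$ pieces, and reveal the $Dk$ values $f_\iota(y)$ one at a time.
Each repeats an earlier value of the same function with probability at most $K^*2^{-l}\le2^{-l/2}$.
So at least $bk$ repetitions occur with probability at most $2^{Dk}2^{-lbk/2}\le2^{-2m'k}$.
There are at most $2^{m'k}$ such sets.
Summing over $k$ shows that, except with probability $2^{1-m'}$, every set of at most $K^*$ pieces satisfies
\[
\sum_{\iota=1}^D|f_\iota(L)|\ge(D-b)|L| .
\]
In such a set, at most $2b|L|$ pairs $(y,\iota)$ have a value that another element shares.
Some element therefore has at least $D-2b$ unshared values.
Apply this to the remaining elements at each stage of the removal process.
The removed element owns all its unshared values, and $2b\le\delta D$.

For (b), fix $k$ and $I$.
There are at most $2^{aukm'}$ choices of nonempty lists of size at most $k$.
For each choice, there are at most $K^{auq}\le2^{l'q/2}$ ways to select $q$ distinct tuples from the product.
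These tuples have equal fingerprints with probability $2^{-l'(q-1)}$.
The probability that some such selection has equal fingerprints is thus at most $2^{aukm'+l'-l'q/2}$.
Since $m'=\OO(l')$, a suitable $q=\OO(k)$ makes this at most $2^{-au-km'}$.
Summing over $I$ and $k$ gives at most $2^{1-m'}$, which completes the proof.

\end{document}
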